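# A Sharp Threshold for the Dirichlet Hyperparameter in Mixed Membership Stochastic Blockmodels for Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed membership stochastic blockmodel for heterogeneous networks is fitted with a pre-specified Dirichlet hyperparameter $\alpha$ for each type of node. We ask which values of $\alpha$ recover the memberships and the link probabilities when the memberships do not follow the prior. We study exact posterior inference with symmetric priors, fixed numbers of types and groups, diverging degree, and link probabilities that lie in a range of known order and satisfy a rank condition. The support of the membership distribution must contain the vertices of the simplex. For $\alpha\ge1$, with no further condition on that distribution, the method is consistent if and only if $(\alpha-1)\,\mathbb E(\pi_l/\pi_k)\le\alpha$ for all groups $k\neq l$ and all types. Values $\alpha<1$ are consistent if the memberships are drawn from a density in $L^q$ with $q>1$, or if every group has a positive fraction of pure nodes. With three or more groups, however, each $\alpha<1$ fails in an example where only one group has pure nodes. For three or more groups, $\alpha=1$ is therefore the only value that is consistent throughout this class of networks.

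**Keywords:** community detection, Dirichlet prior, heterogeneous network, misspecification, mixed membership model, posterior consistency.

## 1 Introduction

Many networks contain several kinds of objects, and one object often takes part in several communities. The mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008) gives each node a vector of membership probabilities. Huang et al. (2020) extended it to heterogeneous networks, with a link probability matrix for each pair of node types and a Dirichlet prior for each type.

The Dirichlet hyperparameter $\alpha$ is fixed before the analysis. Huang et al. (2020) suggested values between 0.05 and 0.25, and they found little sensitivity to this choice in a bibliographic network. Yet the data never wash this prior out. The memberships can be pulled toward the center of the simplex, and the link probabilities pushed apart, without changing any edge probability. Only the prior distinguishes these fits. It is natural to ask which values of $\alpha$ select the correct fit when the memberships were not drawn from the prior. The consistency theory of Huang et al. (2020) does not address this question, since it concerns the labels of node pairs and allows only $\sqrt n$ mixed nodes.

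Several related problems have been studied. Anandkumar et al. (2014) learned the MMSB from moments when the memberships are Dirichlet with known concentration. Rubin-Delanchy et al. (2017) and Mao et al. (2021) recovered the simplex geometrically, without a prior. For admixture models, Nguyen (2015) proved posterior contraction under a correctly specified mixing distribution. The closest work is Chen et al. (2023) on topic models. They showed that integrating the mixing weights against the uniform prior, $\alpha=1$, implicitly minimizes the volume of the fitted simplex, and they proved consistency without assuming that the weights are uniform. They also observed that other priors correspond to weighted volumes, and compared such priors numerically. To our knowledge, the set of consistent values of $\alpha$ for a given membership distribution has not been determined.

In this paper, we determine all consistent values $\alpha\ge1$ under the assumptions of Section 4. They form an interval with right endpoint

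$$\alpha^*=\frac{r}{r-1},\qquad r=\max_{k\ne l}\mathbb E\,\frac{\pi_l}{\pi_k}.$$

The membership distribution may be discrete or singular, and the expected degree may diverge arbitrarily slowly. The proof has two main parts. The first compares marginal likelihoods to accuracy $e^{o(n)}$ without expanding them. The second is a determinant inequality, which shows that the true simplex is the global optimum of a nonconvex criterion as soon as it satisfies the first-order conditions. We also show that $\alpha<1$ is consistent in two natural settings but, with three or more groups, can select a wrong simplex in a setting between them.

Section 2 sets up the model, and Section 3 defines the procedures. Section 4 states the results, and Section 5 works out examples. Section 6 discusses limitations. All proofs are in the supplementary material that follows it.

## 2 The mixed membership stochastic blockmodel

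### 2.1 Working model

Consider an undirected network with $n$ nodes of $m$ types, of which $n_i$ have type $i$, and with $K\ge2$ groups. Let $\Delta$ be the simplex of probability row vectors of length $K$, with vertices $e_1,\dots,e_K$. A node is *pure* if its membership vector is a vertex.

After the pairwise membership indicators are summed out, the heterogeneous MMSB is as follows. For a node $p$ of type $i$ and a node $q$ of type $j$,

$$\pi_p\sim\text{Dirichlet}_K(\alpha_i,\dots,\alpha_i),\qquad Y_{pq}\mid\pi,B\sim\text{Bernoulli}(\pi_pB_{ij}\pi_q^\top),$$

independently over nodes and over unordered pairs. Let $\Pi$ be the $n\times mK$ matrix whose row $p$ contains $\pi_p$ in the block of its type and zeros elsewhere. The edge probabilities are the off-diagonal entries of $\Pi B\Pi^\top$.

We write $B=\rho_nT$, where $\rho_n\le1$ is a given scale. Fix $0<a<b<1$, and specify which pairs of types can be linked. The parameter space $\mathcal T$ consists of the symmetric matrices whose block $T_{ij}$ has entries in $[a,b]$ if types $i$ and $j$ can be linked, and is zero otherwise. Its interior is obtained by replacing $[a,b]$ with $(a,b)$.

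### 2.2 True model

The network is generated from the same Bernoulli model, with memberships $\Pi^0$ and link probabilities $\rho_nS$. The true memberships $\pi_p^0$ need not follow the prior. If they are random, we condition on them, and our statements hold for almost every realization.

For a nonsingular matrix $A=\mathrm{diag}(A_1,\dots,A_m)$ with unit row sums, the pairs

$$(\Pi^0,\ S)\qquad\text{and}\qquad(\Pi^0A,\ A^{-1}SA^{-\top})$$

give the same edge probabilities. For a node of type $i$, we abbreviate $\pi_pA_i$ to $\pi_pA$. A matrix is *stochastic* if it is nonnegative with unit row sums. We call $A$ a *relabeling* if every $A_i$ is a permutation matrix.

## 3 Posterior inference and parameter estimation

We consider two procedures.

1. Estimate $T$ by a maximizer $\hat T\in\mathcal T$ of the marginal likelihood $p(Y\mid\alpha,\rho_nT)$, and use the posterior distribution of $\Pi$ given $\hat T$. This is the procedure that the variational EM algorithm of Huang et al. (2020) approximates.
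2. Give $T$ a prior density on $\mathcal T$ that is bounded above and away from zero, and use the joint posterior distribution of $(\Pi,T)$.

All results hold for both. We write $\mathbb P(\cdot\mid Y)$ for either distribution of $(\Pi,T)$, with $T=\hat T$ in the first case. An event holds *asymptotically* if its probability under $\mathbb P(\cdot\mid Y)$ tends to one in probability.

## 4 Theoretical properties

We first define consistency. With $\|\cdot\|$ the Frobenius norm, let

$$\mathrm{err}_1(A)=n^{-1/2}\|\Pi-\Pi^0A\|,\qquad \mathrm{err}_2(A)=\|T-A^{-1}SA^{-\top}\|.$$

The procedure is *consistent* if, for every $\epsilon>0$, asymptotically some relabeling $\Sigma$ satisfies $\mathrm{err}_1(\Sigma)+\mathrm{err}_2(\Sigma)\le\epsilon$. It *fails* if, for some $\epsilon>0$, asymptotically every relabeling satisfies both $\mathrm{err}_1(\Sigma)>\epsilon$ and $\mathrm{err}_2(\Sigma)>\epsilon$.

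We use the following assumptions.

**Assumption 4.1.** *The quantities $m$, $K$, $S$ and $\alpha_i$ are fixed, $n_i/n\to\zeta_i>0$, and $d:=n\rho_n\to\infty$.*

**Assumption 4.2.** *The matrix $S$ is in the interior of $\mathcal T$. For each $i$, the $K\times mK$ matrix $(S_{i1},\dots,S_{im})$ has rank $K$.*

**Assumption 4.3.** *The empirical distribution of the true memberships of type $i$ converges weakly to a distribution $\nu_i$ whose support contains $e_1,\dots,e_K$.*

Assumption 4.2 allows individual blocks to be singular or absent. Assumption 4.3 does not require any node to be pure. We call type $i$ *regular* if its memberships are independent draws from $\nu_i$, and $\nu_i$ has a density on $\Delta$ that belongs to $L^q$ for some $q>1$. Every Dirichlet distribution has such a density.

Next we define the population criterion. Let $\mathcal F$ be the set of block-diagonal stochastic matrices $A$ such that $S=ATA^\top$ for some $T\in\mathcal T$. This set is compact, and its elements are nonsingular by Assumption 4.2. Let $\mathcal F^\circ$ be the subset for which $T$ is interior. Define

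$$J_i(A_i)=-\log|\det A_i|-(\alpha_i-1)\sum_{k=1}^K\mathbb E_{\nu_i}\log(\pi A_i)_k,\qquad J(A)=\sum_{i=1}^m\zeta_iJ_i(A_i).$$

The second term of $J_i$ is omitted when $\alpha_i=1$, and it may equal $+\infty$ when $\alpha_i>1$. Let

$$\mathcal M=\Big\{A\in\mathcal F:\ J(A)\le\inf_{\mathcal F^\circ}J\Big\}.$$

Whenever $J$ attains its minimum over $\mathcal F$ at a point of $\mathcal F^\circ$, this is the set of minimizers.

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.3 hold and that every type with $\alpha_i<1$ is regular. For every $\epsilon>0$, asymptotically some $A\in\mathcal M$ satisfies $\mathrm{err}_1(A)+\mathrm{err}_2(A)\le\epsilon$.*

For regular types, $J_i$ differs by a constant from the Kullback–Leibler divergence between the law of $\pi A_i$ and the prior, in line with the principle of Berk (1966). Theorem 4.1 also covers singular distributions, for which that divergence is infinite for every $A_i$.

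Our main result says exactly when $\mathcal M$ consists of relabelings. Define

$$r_i=\max_{k\ne l}\mathbb E_{\nu_i}\frac{\pi_l}{\pi_k},\qquad\alpha_i^*=\frac{r_i}{r_i-1}.$$

We set $r_i=\infty$ if $\nu_i$ charges the boundary of $\Delta$, and $\alpha_i^*=1$ if $r_i=\infty$. Assumption 4.3 implies $r_i>1$, so $1\le\alpha_i^*<\infty$.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold and that every type with $\alpha_i<1$ is regular. If $\alpha_i\le\alpha_i^*$ for every $i$, the procedure is consistent. Otherwise it fails.*

The threshold does not depend on $S$, on the sparsity, or on the sizes of the types. The next theorem treats $\alpha<1$ in the presence of pure nodes.

**Theorem 4.3.**

*(a) Suppose that Assumptions 4.1–4.3 hold and that $\alpha_i<1$ for every $i$. If, for some $c>0$, every group of every type has at least $cn$ pure nodes, then the procedure is consistent.*

*(b) Let $m=1$, $K\ge3$ and $0<\alpha<1$. Let the memberships be independent draws from $\frac12\delta_{e_K}+\frac12\mathrm{Uniform}(\Delta)$. There is a positive definite matrix $S$ in the interior of $\mathcal T$ such that the procedure fails whenever $n\rho_n\to\infty$.*

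In part (b), the network carries little information about one direction in the simplex. A prior with $\alpha<1$ is concentrated near the edges of the simplex. It therefore gains by turning an edge through $e_K$ toward that direction, even though this enlarges the simplex.

**Corollary 4.1.** *Under Assumptions 4.1–4.3, the choice $\alpha_1=\dots=\alpha_m=1$ is consistent. If $K\ge3$, then for every $\alpha\ne1$ there is a sequence of networks with $m=1$ that satisfies these assumptions and on which the procedure fails.*

**Corollary 4.2.** *Suppose that Assumptions 4.1–4.2 hold and that the memberships of type $i$ are independent $\mathrm{Dirichlet}_K(\beta_i,\dots,\beta_i)$ vectors. The procedure is consistent if and only if $\alpha_i\le\max(1,\beta_i)$ for every $i$.*

## 5 Examples

### 5.1 Unequal groups

Suppose the true memberships of a type are $\mathrm{Dirichlet}(\beta_1,\dots,\beta_K)$. Then $\mathbb E(\pi_l/\pi_k)=\beta_l/(\beta_k-1)$ if $\beta_k>1$, and the expectation is infinite otherwise. Hence $\alpha^*=1$ if $\beta_{\min}\le1$, and otherwise

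$$\alpha^*=\frac{\beta_{\max}}{\beta_{\max}-\beta_{\min}+1}.$$

Unequal groups can lower the threshold sharply. It equals 10 for $\mathrm{Dirichlet}(10,10,10)$, but only $20/11$ for $\mathrm{Dirichlet}(10,10,20)$.

### 5.2 Size of the bias

Take $m=1$, $K=2$, uniform memberships and $\alpha=2$. On the stochastic matrices with positive determinant, $J$ is strictly convex and invariant under exchanging the groups. Its minimizer therefore maps $\pi_1$ to $\frac12+t(\pi_1-\frac12)$, where $t$ minimizes

$$-\log t-\int_0^1\log(1-t^2u^2)\,du.$$

This gives $\operatorname{artanh}(t)/t=3/2$, or $t\approx0.859$. Suppose that this matrix belongs to $\mathcal F^\circ$. Then the fitted memberships are shrunk toward the center by about 14%, and the contrast $S_{11}-2S_{12}+S_{22}$ is inflated by the factor $t^{-2}\approx1.36$, however large the network is.

## 6 Discussion

For Dirichlet memberships, and for networks with many pure nodes in every group, our results support the use of small values of $\alpha$. In these settings every $\alpha\le1$ gives the same limit. Outside them a small $\alpha$ can fail, whereas $\alpha=1$ is consistent under Assumptions 4.1–4.3 alone.

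The results concern exact inference. They do not transfer automatically to the fully factorized variational approximation, which can be inaccurate for the MMSB (Zhong et al., 2025). We have not obtained convergence rates or treated asymmetric priors. For $\alpha<1$ we give sufficient conditions and a counterexample, but not a full characterization. The counterexample uses a nonsingular but poorly conditioned $S$, and it would be useful to know how poor the conditioning must be.

## Supplementary Material

### A.1 Preliminaries

The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $|\cdot|$ is the Euclidean norm. Put $h=d^{-1/2}$ and $\tau=(\log d)/d$. Let $\mu$ be the prior of $\Pi$, and let $\mu_i$ be the prior of one node of type $i$, with density $g_i$. Let $\mathbb E_0$ denote expectation under the true model.

We use three elementary facts. First, for a stochastic matrix $A$ and a row vector $x\ge0$,

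$$\prod_k(xA)_k\ge|\det A|\prod_kx_k.\tag{A.1}$$

To see this, expand the product and keep the terms indexed by permutations. Hadamard's inequality also gives $|\det A|\le1$, with equality only for permutation matrices.

Second, for $0<\beta\le1$,

$$\int_{\mathbb R}|t|^{\beta-1}e^{-c(t-x)^2/\sigma^2}\,dt\le C\sigma(|x|+\sigma)^{\beta-1}\le C\sigma^\beta.\tag{A.2}$$

This follows by scaling to $\sigma=1$ and splitting the integral at $|t|=|x|/2$.

Third, let type $i$ be regular, and let $u$ range over column vectors with $|u|\ge c$. The slab $\{x\in\Delta:|xu|\le t\}$ has volume at most $Ct$. By Hölder's inequality, its $\nu_i$-measure is at most $Ct^\gamma$ for some $\gamma>0$. Slabs form a class of finite VC dimension, so the inequality of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation above $n^{-1/3}$ by $n^Ce^{-cn^{1/3}}$. Almost surely, for large $n$ and all such $u$ and $t$,

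$$n^{-1}\#\{p\text{ of type }i:|\pi_p^0u|\le t\}\le C(t^\gamma+n^{-1/3}).\tag{A.3}$$

Let $\ell(\Pi,T)$ be the likelihood ratio of $(\Pi,T)$ against $(\Pi^0,S)$. Define

$$Z(T)=\int\ell\,d\mu,\qquad Z^*=\max_{\mathcal T}Z,\qquad Q(\Pi,T)=\rho_n\|\Pi T\Pi^\top-\Pi^0S\Pi^{0\top}\|^2.$$

Changing $T$ by $O(n^{-2})$ changes $\ell$ by a bounded factor. We may therefore round $T$ to an $n^{-2}$-net $\mathcal T_n\subset\mathcal T$ of polynomial size, and we do so from now on. For both procedures and every set $F$ of pairs $(\Pi,T)$,

$$\mathbb P(F\mid Y)\le\frac{n^C}{Z^*}\max_{T\in\mathcal T_n}\int1_F\,\ell\,d\mu.\tag{A.4}$$

For the second procedure, this uses the fact that an $n^{-2}$-neighborhood of a maximizer of $Z$ has prior mass at least $n^{-C}$.

The first lemma adapts the testing method of Ghosal and van der Vaart (2007).

**Lemma A.1.** *There are constants $C_0,c_0>0$, depending only on $m,K,a,b$, with the following property. For any nonrandom sets $F=F_n$ and any $T^*\in\mathcal T$, with probability tending to one,*

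$$\mathbb P(F\mid Y)\le e^{C_0n}\,\frac{\max_{T\in\mathcal T_n}\int1_F\,e^{-c_0Q(\Pi,T)}\,d\mu}{\int e^{-C_0Q(\Pi,T^*)}\,d\mu}.$$

*Proof.* Write $P=\rho_n\Pi T\Pi^\top$, and let $P^0$ be its true value, so that $Q=\|P-P^0\|^2/\rho_n$. Fix a large constant $M$. For $j\ge0$, consider the shell of model points with $4^jMn\le Q<4^{j+1}Mn$.

The $n\times n$ matrices of unit Frobenius norm and rank at most $k$ have an $\epsilon$-net of size $(9/\epsilon)^{(2n+1)k}$ (Candès and Plan, 2011, Lemma 3.1). Since $P-P^0$ has rank at most $2mK$, each shell is covered by $e^{Cn}$ balls with centers $P^1$ in the shell and radii $\|P^1-P^0\|/8$. Here $C$ does not depend on $j$ or $M$.

For each center, let $\Gamma$ be $P^1-P^0$ with its diagonal set to zero. The diagonal contributes at most $n\rho_n^2$ to the squared norm, so $\|\Gamma\|\ge\|P^1-P^0\|/2$. Reject when $\langle Y-P^0,\Gamma\rangle>\|\Gamma\|^2/2$. This statistic has mean zero under $P^0$, and mean at least $3\|\Gamma\|^2/4$ under every model point in the ball. Its independent summands are $O(\rho_n)$, and its variance is $O(\rho_n\|\Gamma\|^2)$. By Bernstein's inequality, both error probabilities are at most $e^{-c4^jMn}$.

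Let $\phi$ be the maximum of all these tests. For large $M$, we have $\mathbb E_0\phi\to0$, and $\mathbb E_P(1-\phi)\le e^{Cn-c_0Q}$ at every model point. Hence

$$\mathbb E_0\Big[(1-\phi)\int1_F\,\ell\,d\mu\Big]\le e^{Cn}\int1_F\,e^{-c_0Q}\,d\mu.$$

Markov's inequality and a union bound over $\mathcal T_n$ now control the numerator of (A.4).

For the denominator, the inverse likelihood ratio of one pair that can be linked has expectation

$$1+\frac{(P_{pq}-P^0_{pq})^2}{P_{pq}(1-P_{pq})}\le\exp\{C(P_{pq}-P^0_{pq})^2/\rho_n\}.\tag{A.5}$$

Thus $\mathbb E_0\ell^{-1}\le e^{C_0Q}$ if $C_0$ is large enough. Let $I_0=\int e^{-C_0Q(\Pi,T^*)}d\mu$, and let $d\omega=e^{-C_0Q}d\mu/I_0$. Jensen's inequality gives

$$\mathbb E_0\frac{I_0}{Z(T^*)}\le\int e^{-C_0Q}\,\mathbb E_0\ell^{-1}\,d\omega\le1.$$

So $Z^*\ge e^{-n}I_0$ with probability tending to one. Enlarging $C_0$ completes the proof. ∎

By Assumption 4.3, $\Pi^{0\top}\Pi^0/n$ has a positive definite limit. Define

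$$A(\Pi)=(\Pi^{0\top}\Pi^0)^{-1}\Pi^{0\top}\Pi,\qquad\Xi=\Pi-\Pi^0A(\Pi).$$

The matrix $A=A(\Pi)$ is block diagonal and bounded, with unit row sums. Let $\bar A$ be its rounding to a polynomial-size $n^{-2}$-net of such matrices.

Let $H$ be the orthogonal projection onto the columns of $\Pi^0$, and let $W=\Pi T\Pi^\top-\Pi^0S\Pi^{0\top}$. Then $HWH=\Pi^0(ATA^\top-S)\Pi^{0\top}$ and $(I-H)WH=\Xi TA^\top\Pi^{0\top}$. Therefore

$$Q\ge c\,nd\,\|ATA^\top-S\|^2+c\,d\,\|\Xi TA^\top\|^2,\tag{A.6}$$

where $c$ does not depend on $S$.

**Lemma A.2.** *Suppose Assumptions 4.1–4.3 hold. Asymptotically,*

$$\|\Pi-\Pi^0\bar A\|^2\le Cn\tau,\qquad\|\bar AT\bar A^\top-S\|^2\le C\tau.\tag{A.7}$$

*On this event, $\bar A^{-1}$ is bounded and $Q\ge cd\|\Pi-\Pi^0\bar A\|^2-1$. Every limit of matrices $\bar A$ satisfying (A.7) belongs to $\mathcal F$. The procedure is consistent if the distance from $\bar A$ to the relabelings is asymptotically smaller than every $\epsilon>0$. It fails if this distance is asymptotically larger than some $\epsilon>0$.*

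*Proof.* If $|\pi_p-\pi_p^0|\le h$ for all $p$, then $Q(\Pi,S)\le Cn$. This set has prior mass at least $d^{-Cn}$. Lemma A.1 therefore shows that $Q\le Cn\log d$ asymptotically, and (A.6) gives the second bound in (A.7).

Block row $i$ of $ATA^\top$ equals $A_i$ times block row $i$ of $TA^\top$. Both factors are bounded, and their product is close to a fixed matrix of rank $K$. So the $K$th singular value of each factor is bounded away from zero. This bounds $A^{-1}$ and gives $\|\Xi TA^\top\|\ge c\|\Xi\|$. The first bound in (A.7) and the lower bound on $Q$ now follow from (A.6).

Suppose that $\bar A\to A$ along a sequence satisfying (A.7). Then $\int\mathrm{dist}(xA_i,\Delta)^2\,d\nu_i(x)=0$. The support of $\nu_i$ contains the vertices, so $A_i$ is stochastic. Also $T\to A^{-1}SA^{-\top}$, so $A\in\mathcal F$. This proves the criterion for consistency.

Now suppose that $A$ is not a relabeling. Then $\mathrm{err}_1(\Sigma)$ has a positive limit for every relabeling $\Sigma$, because $\Pi^{0\top}\Pi^0/n$ has a positive definite limit. If $\mathrm{err}_2(\Sigma)\to0$, then $A'=A\Sigma^{-1}$ satisfies $S=A'SA'^\top$, so all powers of $A'$ belong to $\mathcal F$. Determinants are bounded away from zero on $\mathcal F$, which forces $|\det A'|=1$. Then $A$ is a relabeling, a contradiction. The criterion for failure follows by compactness. ∎

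### A.2 Proof of Theorem 4.1

We transport configurations near a suboptimal $A$ to configurations near a better matrix $A^*$, keeping the likelihood fixed. The few nodes that cannot be transported are first removed and then put back.

*Step 1: the choice of $A^*$.* If $\alpha_i\ge1$, then $J_i$ is lower semicontinuous on $\mathcal F$. For regular types it is continuous, since the bound $Ct^\gamma$ on slabs makes the logarithms uniformly integrable. Fix $\epsilon>0$. On the compact set

$$\mathcal F_\epsilon=\{A\in\mathcal F:\mathrm{dist}(A,\mathcal M)\ge\epsilon\},$$

the function $J$ is bounded below by a number greater than $\inf_{\mathcal F^\circ}J$.

Replacing each $A_i$ by $(1-t)A_i+t\mathbf 1\mathbf 1^\top/K$ keeps a matrix in $\mathcal F^\circ$ for small $t$, and raises $J$ by at most $o(1)$ as $t\downarrow0$. Hence there are $\eta>0$ and $A^*\in\mathcal F^\circ$, with all entries of each $A_i^*$ positive, such that $J\ge J(A^*)+4\eta$ on $\mathcal F_\epsilon$.

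Consider the net points $(A,T)$ with $\mathrm{dist}(A,\mathcal M)\ge\epsilon$ for which (A.7) holds with $\bar A=A$ and some $\Pi$. By Lemma A.2, it suffices to show that their total posterior probability vanishes.

*Step 2: removing nodes.* Let $\kappa=d^{-1/4}$. Let $U_0$ consist of the nodes whose type has $\alpha_i<1$ and that satisfy $\min_k|(\pi_p^0A)_k|<\kappa^{1/2}$. For $\Pi$ satisfying (A.7), put

$$U=U_0\cup\{p:|\pi_p-\pi_p^0A|>\kappa\}.$$

By (A.3) and (A.7),

$$|U|\le Cn(d^{-\gamma/8}+n^{-1/3}+\tau d^{1/2})=o(n/\log d).$$

Let $U$ range over all supersets of $U_0$ that obey this bound. There are $e^{o(n)}$ triples $(A,T,U)$.

Fix a triple, and let $V$ be the complement of $U$. Let $G$ be the set of memberships $\Pi_V=(\pi_p)_{p\in V}$ in $\Delta$ such that

$$\max_{p\in V}|\pi_p-\pi_p^0A|\le\kappa,\qquad\sum_{p\in V}|\pi_p-\pi_p^0A|^2\le Cn\tau.$$

We may assume that $G$ has positive prior mass. Let $\ell_V$ be the likelihood ratio of the pairs within $V$, and define

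$$N=\int1_G(\Pi_V)\,\ell(\Pi,T)\,d\mu,\qquad N^-=\int1_G(\Pi_V)\,\ell_V(\Pi_V,T)\,d\mu.$$

Given the edges within $V$, the conditional expectation of $N$ is $N^-$. Hence $N\le e^{\eta n}N^-$ except with probability $e^{-\eta n}$.

*Step 3: changing coordinates.* Put $R=A^{-1}A^*$, $\pi_p'=\pi_pR$ and $T'=R^{-1}TR^{-\top}$. This substitution preserves $\ell_V$. Since $A^*T'A^{*\top}=S+O(\sqrt\tau)$ and $A^*\in\mathcal F^\circ$, we have $T'\in\mathcal T$ for large $n$. On $G$ we have $\pi_p'=\pi_p^0A^*+O(\kappa)$, so $\pi_p'$ lies in $\Delta$ and is bounded away from its boundary.

The map $\pi\mapsto\pi R_i$ has Jacobian $|\det R_i|$ on the hyperplane containing $\Delta$. Writing $i$ for the type of $p$, we obtain $N^-\le\Lambda Z^-$, where

$$Z^-=\int1_{GR}(\Pi_V')\,\ell_V(\Pi_V',T')\,d\mu(\Pi'),\qquad\Lambda=\sup_G\prod_{p\in V}\frac{|\det A_i|\,g_i(\pi_p)}{|\det A_i^*|\,g_i(\pi_pR)}.$$

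Take any sequence of triples with $A\to A^\infty$, so that $A^\infty\in\mathcal F_\epsilon$. We claim that

$$\limsup n^{-1}\log\Lambda\le J(A^*)-J(A^\infty).\tag{A.8}$$

The factors $g_i(\pi_pR)$ are handled by weak convergence, since $\log g_i$ is uniformly continuous away from the boundary and $|U|=o(n)$. It remains to bound the factors $g_i(\pi_p)$, which are constant when $\alpha_i=1$.

If $\alpha_i>1$, fix $\delta>0$. For large $n$, we have $\log\pi_{pk}\le\log\{(\pi_p^0A^\infty)_k+\delta\}$ for all $p\in V$. Apply weak convergence, and then let $\delta\downarrow0$ by monotone convergence.

If $\alpha_i<1$, put $y_p=(\pi_p^0A)_k$. For $p\in V$ we have $y_p\ge\kappa^{1/2}$ and $\pi_{pk}=y_p\{1+O(\kappa^{1/2})\}$. Write

$$-\log y_p=-\log\max(y_p,\delta)+\log_+(\delta/y_p).$$

Weak convergence applies to the first term. By (A.3), the sum of the second terms, divided by $n$, is at most

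$$C\int_{\kappa^{1/2}}^\delta(t^\gamma+n^{-1/3})\,\frac{dt}t\le C\delta^\gamma+o(1).$$

Letting $\delta\downarrow0$ proves (A.8). By compactness, $\Lambda\le e^{-3\eta n}$ for all triples once $n$ is large.

*Step 4: putting the nodes back.* Define a probability measure $\omega$ on $\Pi'$ as follows. The part $\Pi_V'$ has density $1_{GR}\,\ell_V/Z^-$ with respect to its prior. Independently, each $\pi_p'$ with $p\in U$ follows its prior conditioned on $|\pi_p'-\pi_p^0A^*|\le h$. The measure $\omega$ depends only on the edges within $V$, and

$$Z^*\ge Z(T')\ge d^{-C|U|}\,Z^-\int\frac{\ell}{\ell_V}\,d\omega.$$

On the support of $\omega$, the edge probabilities $P'$ satisfy

$$|P'_{pq}-P^0_{pq}|\le C\rho_n\big(|\pi_p'-\pi_p^0A^*|+|\pi_q'-\pi_q^0A^*|+\sqrt\tau\big).$$

The sum of their squared errors over the pairs that meet $U$ is therefore at most $C\rho_n^2|U|n\tau=C\rho_n|U|\log d$. Apply Jensen's inequality and (A.5), conditionally on the edges within $V$. This gives

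$$\mathbb E_0(Z^-/Z^*)\le e^{C|U|\log d}=e^{o(n)}.$$

Hence $Z^-\le e^{\eta n}Z^*$ except with probability $e^{-\eta n+o(n)}$.

By a union bound, with probability tending to one, every triple satisfies $N\le e^{-\eta n}Z^*$. Summing over the triples and using (A.4) completes the proof. ∎

### A.3 Proof of Theorem 4.2

The main step is the following inequality. Bounding a determinant by column norms is familiar from volume-based identifiability proofs, such as that of Huang et al. (2016). Here the norm is weighted and is balanced against the logarithmic term.

**Lemma A.3.** *Let $s>0$. Let $X$ be a random vector in the interior of $\Delta$ with $\mathbb E(X_l/X_k)\le1+1/s$ for all $k\ne l$. Every nonsingular stochastic matrix $A$ satisfies*

$$\log|\det A|+s\sum_k\mathbb E\log(XA)_k\le s\sum_k\mathbb E\log X_k,$$

*with equality only for permutation matrices.*

*Proof.* Since $\mathbb E(1/X_k)=\sum_l\mathbb E(X_l/X_k)<\infty$, all the logarithms are integrable. Put $w_l=\exp(-s\,\mathbb E\log X_l)$. For $u\in\Delta$, define

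$$\Phi(u)=\frac12\log\sum_lw_l^2u_l^2+s\,\mathbb E\log(Xu^\top).$$

This function is continuous and vanishes at the vertices. We show that it is negative elsewhere, by showing that only a vertex can maximize it.

Suppose that a maximizer has $0<u_l<1$. Write $u=te_l+(1-t)u'$, where $u'\in\Delta$ and $u'_l=0$, and put $X'=Xu'^\top$. By linearity and by convexity, respectively,

$$\mathbb E(X'/X_l)\le1+1/s,\qquad\mathbb E(X_l/X')\le1+1/s.\tag{A.9}$$

Along the segment from $u'$ to $e_l$, the function $\Phi$ has the form

$$\varphi(t)=\tfrac12\log\{t^2c_1+(1-t)^2c_2\}+s\,\mathbb E\log\{tX_l+(1-t)X'\},$$

with $c_1,c_2>0$. Define

$$v=t(1-t),\qquad\xi=\frac{tX_l}{tX_l+(1-t)X'},\qquad\delta=\frac{t^2c_1}{t^2c_1+(1-t)^2c_2}-t.$$

Direct differentiation gives

$$v\varphi'=\delta+s\,\mathbb E(\xi-t),\qquad v^2\varphi''=v+(1-2t)\delta-2\delta^2-s\,\mathbb E(\xi-t)^2.$$

We also have the identities

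$$\frac{(\xi-t)^2}{\xi}=(\xi-t)+v\Big(\frac{X'}{X_l}-1\Big),\qquad\frac{(\xi-t)^2}{1-\xi}=(t-\xi)+v\Big(\frac{X_l}{X'}-1\Big).$$

At the maximizer, $\varphi'=0$, so $s\,\mathbb E(\xi-t)=-\delta$. With $z=\delta/v$, the bounds (A.9) yield

$$s\,\mathbb E\frac{(\xi-t)^2}{\xi}\le v(1-z),\qquad s\,\mathbb E\frac{(\xi-t)^2}{1-\xi}\le v(1+z).$$

In particular, $|z|\le1$. The Cauchy–Schwarz inequality gives

$$4\le\frac{(1+z)^2}{\xi}+\frac{(1-z)^2}{1-\xi}.$$

Multiplying by $s(\xi-t)^2$ and taking expectations, we get $s\,\mathbb E(\xi-t)^2\le v(1-z^2)/2$. Since $1-4v=(1-2t)^2$, it follows that

$$v^2\varphi''\ge v+(1-2t)vz-2v^2z^2-\frac v2(1-z^2)=\frac v2\{1+(1-2t)z\}^2>0.$$

This contradicts maximality. Hence $\Phi<0$ away from the vertices.

Now write the $k$th column of $A$ as $\sigma_k(u^{(k)})^\top$, where $u^{(k)}\in\Delta$ and $\sigma_k>0$. Then $\sum_k\sigma_k=K$. Hadamard's inequality for the columns of $\mathrm{diag}(w)A$ gives

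$$\log|\det A|+s\sum_k\mathbb E\log(XA)_k-s\sum_k\mathbb E\log X_k\le\sum_k\Phi(u^{(k)})+(1+s)\sum_k\log\sigma_k\le0.$$

Equality requires every $u^{(k)}$ to be a vertex and every $\sigma_k$ to equal one. Since $A$ is nonsingular, it is then a permutation matrix. ∎

*Sufficiency.* Suppose that $\alpha_i\le\alpha_i^*$ for all $i$. If $\alpha_i\le1$, then (A.1) gives

$$J_i(A_i)-J_i(I)\ge-\alpha_i\log|\det A_i|.$$

If $\alpha_i>1$, then $r_i\le1+1/(\alpha_i-1)$, and Lemma A.3 applies with $s=\alpha_i-1$. In both cases $J_i(I)$ is finite, and $J_i$ is minimized only at permutation matrices. Since $I\in\mathcal F^\circ$, the set $\mathcal M$ consists of relabelings. Theorem 4.1 gives consistency.

*Necessity.* Suppose that $\alpha_i>\alpha_i^*$ for some $i$. All relabelings have the same value $J(I)$. By Step 1 of Section A.2, $\inf_{\mathcal F^\circ}J$ is finite, so $\mathcal M$ contains no relabeling if $J(I)=\infty$.

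If $J(I)<\infty$, choose $k\ne l$ with $(\alpha_i-1)\mathbb E_{\nu_i}(\pi_l/\pi_k)>\alpha_i$. Let $A(t)$ be the identity, except that row $l$ of block $i$ is $(1-t)e_l+te_k$. Then $A(t)\in\mathcal F^\circ$ for small $t>0$, and

$$\frac{J(A(t))-J(I)}{\zeta_it}=-\alpha_i\frac{\log(1-t)}t-(\alpha_i-1)\,\mathbb E_{\nu_i}\frac{\log(1+t\pi_l/\pi_k)}t.$$

By monotone convergence, the right side has a negative limit, possibly $-\infty$, as $t\downarrow0$. Again the compact set $\mathcal M$ contains no relabeling. Theorem 4.1 and Lemma A.2 show that the procedure fails. ∎

### A.4 Proof of Theorem 4.3

*Part (a).* Put $\Psi(x)=\prod_k(|x_k|+h)$. For $x\in\Delta$,

$$\mu_i\{\pi:|\pi-x|\le h\}\ge c\,h^{K-1}\Psi(x)^{\alpha_i-1}.$$

For bounded $x$,

$$\int e^{-cd|\pi-x|^2}d\mu_i(\pi)\le C\,h^{K-1}\Psi(x)^{\alpha_i-1}.$$

For the second bound, split $\Delta$ according to which coordinate is at least $1/K$, and apply (A.2) to the other coordinates.

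Fix $\epsilon>0$. Let $F$ be the event that (A.7) holds and $\bar A$ is at distance at least $\epsilon$ from the relabelings. Lemma A.1 with $T^*=S$ and Lemma A.2 give

$$\mathbb P(F\mid Y)\le e^{Cn}\max_{\bar A}\prod_p\left\{\frac{\Psi(\pi_p^0)}{\Psi(\pi_p^0\bar A)}\right\}^{1-\alpha_i},$$

where the maximum is over the values of $\bar A$ that occur on $F$.

Applying (A.7) to the pure nodes shows that each $\bar A_i$ is within $C\sqrt\tau$ of a stochastic matrix $A_i'$, and $|\det A_i'|\ge c$. For $x\in\Delta$,

$$\big((x+h\mathbf 1^\top)A_i'\big)_k\le C\sqrt{\log d}\,\big(|(x\bar A_i)_k|+h\big).$$

By (A.1), every factor in the product is therefore at most $C(\log d)^{K/2}$.

A nonsingular stochastic matrix that is not a permutation has a row with two positive entries. By Lemma A.2 and compactness, some row $l$ of some $\bar A_i$ thus has two entries above a constant $c>0$. For the corresponding pure nodes, $\Psi(e_l\bar A_i)\ge ch^{K-2}$, while $\Psi(e_l)\le2h^{K-1}$. Each of these nodes contributes a factor of at most $Ch^{1-\alpha_i}$. Hence

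$$\mathbb P(F\mid Y)\le\exp(Cn\log\log d-cn\log d)\to0,$$

and Lemma A.2 gives consistency.

*Part (b).* Let $v=2e_1-e_2-e_K$. For $0<\theta\le1$, define

$$S=\frac{a+b}2\,\mathbf 1\mathbf 1^\top+\sigma\Big\{I-(1-\theta)\frac{v^\top v}{|v|^2}\Big\}.$$

This matrix is positive definite. Let $A^*$ be the identity with its first row replaced by $(e_1+e_2)/2$, and put $T^*=A^{*-1}SA^{*-\top}$. Fix $\sigma>0$ so small that $S$ and $T^*$ are interior to $\mathcal T$ for every $\theta$.

In the rest of the proof, $C$ and $c$ do not depend on $\theta$. The bounds hold for $n$ larger than a number that may depend on $\theta$. For row vectors $y$ with zero sum,

$$|yS|^2\asymp(y_1+2y_2)^2+\theta^2y_2^2+\sum_{k=3}^{K-1}y_k^2,\tag{A.10}$$

uniformly in $\theta$. Indeed, at $\theta=0$ both quadratic forms vanish exactly on the span of $v$, and $v_2\ne0$.

Let $n_0$ be the number of pure nodes, so that $n_0/n\to1/2$. The other nodes are uniform and satisfy (A.3) with $\gamma=1$. Let $F$ be the event that (A.7) holds and $\bar A$ is within $\delta$ of a relabeling, where $\delta=\delta(\theta)$ is small. We bound the two integrals in Lemma A.1.

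*The denominator.* Write $\Pi=XA^*$, and let $x_p$ be the rows of $X$, which are bounded. Since

$$\Pi T^*\Pi^\top-\Pi^0S\Pi^{0\top}=(X-\Pi^0)SX^\top+\Pi^0S(X-\Pi^0)^\top,$$

we have $Q(\Pi,T^*)\le Cn$ whenever $|(x_p-\pi_p^0)S|\le h$ for all $p$.

For a pure node,

$$x_p-e_K=\pi_{p1}v+\sum_{k=2}^{K-1}\pi_{pk}(e_k-e_K).$$

The condition therefore holds if $\pi_{p1}\le ch/\theta$ and $\pi_{pk}\le ch$ for $2\le k<K$. This event has prior mass at least $ch^{(K-1)\alpha}\theta^{-\alpha}$.

For a uniform node at distance at least $h^{1/2}$ from the boundary, the condition defines an ellipsoid inside $\Delta$ of volume at least $ch^{K-1}/\theta$. The prior density is bounded below, so the prior mass is also at least $ch^{K-1}/\theta$. Each of the remaining $o(n/\log d)$ nodes contributes at least $ch^{K-1}$. Thus

$$\int e^{-C_0Q(\Pi,T^*)}d\mu\ge e^{-Cn}\big(h^{(K-1)\alpha}\theta^{-\alpha}\big)^{n_0}\big(h^{K-1}/\theta\big)^{n-n_0}.\tag{A.11}$$

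*The numerator.* Relabeling preserves $\mu$ and $Q$, so it is enough to consider $\bar A$ within $\delta$ of $I$. If $\delta$ is small enough, (A.7) makes $TA^\top$ so close to $S$ that $\|\Xi TA^\top\|\ge\|\Xi S\|/2$. By (A.6), the numerator is at most

$$n^C\max_{\bar A}\prod_pf(\pi_p^0\bar A),\qquad f(x)=\int e^{-cd|(\pi-x)S|^2}d\mu_1(\pi).$$

Consider a uniform node, and put $x=\pi_p^0\bar A$. Suppose that $\min_k|x_k|\ge h^{1/2}$. The region $|\pi-x|>h^{1/2}/2$ contributes at most $e^{-c\theta^2/h}$ to $f(x)$. On its complement, the prior density is at most $C\prod_k|x_k|^{\alpha-1}$. Hence

$$f(x)\le C(h^{K-1}/\theta)\prod_k|x_k|^{\alpha-1}.$$

By (A.3), the sum of $-\log|x_k|$ over these nodes is at most $Cn$. For the remaining $o(n/\log d)$ uniform nodes, use $f\le1$. The uniform nodes together contribute at most $e^{Cn}(h^{K-1}/\theta)^{n-n_0}$.

For a pure node, $x=e_K\bar A$ has $x_K\ge3/4$. The region $\pi_K<1/2$ contributes at most $e^{-c\theta^2d}$, and elsewhere $\pi_K^{\alpha-1}\le2$. Use (A.10), integrate out $\pi_1,\pi_3,\dots,\pi_{K-1}$ by (A.2), and substitute $\pi_2=ht$. For some real $t_0$ and $t_1$, this gives

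$$f(x)\le e^{-c\theta^2d}+Ch^{(K-1)\alpha}\int_0^\infty(1+|t-t_0|)^{\alpha-1}\,t^{\alpha-1}\,e^{-c\theta^2(t-t_1)^2}\,dt.$$

The range $t\le1$ contributes at most $1/\alpha$ to the integral. Since $2\alpha-2\le\alpha^2-1<0$, for $t\ge1$ we have

$$(1+|t-t_0|)^{\alpha-1}t^{\alpha-1}\le|t-t_0|^{\alpha^2-1}+t^{\alpha^2-1}.$$

Applying (A.2) with $\beta=\alpha^2$ and scale $1/\theta$ yields $f(x)\le Ch^{(K-1)\alpha}\theta^{-\alpha^2}$.

Combining these bounds with (A.11) and Lemma A.1, we obtain, with probability tending to one,

$$\mathbb P(F\mid Y)\le e^{Cn}\,\theta^{\alpha(1-\alpha)n_0}.$$

The constant $C$ does not depend on $\theta$. For a sufficiently small fixed $\theta$, the right side tends to zero, and the procedure fails by Lemma A.2. ∎

### A.5 Proofs of the corollaries

Since $\alpha_i^*\ge1$, Theorem 4.2 shows that $\alpha_i=1$ is always consistent. Uniform memberships have $\alpha^*=1$, so every $\alpha>1$ fails for them. Theorem 4.3(b) covers $\alpha<1$. This proves Corollary 4.1.

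Symmetric Dirichlet memberships are regular and satisfy Assumption 4.3. They have $r_i=\beta_i/(\beta_i-1)$ if $\beta_i>1$, and $r_i=\infty$ otherwise. Hence $\alpha_i^*=\max(1,\beta_i)$, and Corollary 4.2 follows from Theorem 4.2. ∎

## References

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). "Mixed membership stochastic blockmodels." *Journal of Machine Learning Research*, 9: 1981–2014.

Anandkumar, A., Ge, R., Hsu, D., and Kakade, S. M. (2014). "A tensor approach to learning mixed membership community models." *Journal of Machine Learning Research*, 15: 2239–2312.

Berk, R. H. (1966). "Limiting behavior of posterior distributions when the model is incorrect." *The Annals of Mathematical Statistics*, 37(1): 51–58.

Candès, E. J. and Plan, Y. (2011). "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements." *IEEE Transactions on Information Theory*, 57(4): 2342–2359.

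Chen, Y., He, S., Yang, Y., and Liang, F. (2023). "Learning topic models: Identifiability and finite-sample analysis." *Journal of the American Statistical Association*, 118(544): 2860–2875.

Ghosal, S. and van der Vaart, A. (2007). "Convergence rates of posterior distributions for noniid observations." *The Annals of Statistics*, 35(1): 192–223.

Huang, K., Fu, X., and Sidiropoulos, N. D. (2016). "Anchor-free correlated topic modeling: Identifiability and algorithm." In *Advances in Neural Information Processing Systems*, 29.

Huang, W., Liu, Y., and Chen, Y. (2020). "Mixed membership stochastic blockmodels for heterogeneous networks." *Bayesian Analysis*, 15(3): 711–736.

Mao, X., Sarkar, P., and Chakrabarti, D. (2021). "Estimating mixed memberships with sharp eigenvector deviations." *Journal of the American Statistical Association*, 116(536): 1928–1940.

Nguyen, X. (2015). "Posterior contraction of the population polytope in finite admixture models." *Bernoulli*, 21(1): 618–646.

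Rubin-Delanchy, P., Priebe, C. E., and Tang, M. (2017). "Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel." arXiv:1705.04518.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). "On the uniform convergence of relative frequencies of events to their probabilities." *Theory of Probability and Its Applications*, 16(2): 264–280.

Zhong, C., Mukherjee, S., and Sen, B. (2025). "Variational inference for latent variable models in high dimensions." arXiv:2506.01893.
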